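# The Price of Exactness in Subsampling MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact subsampling algorithms keep the posterior invariant while reading few observations per iteration. We show that exactness can be exponentially more expensive than high accuracy. Consider logistic or Poisson regression with $n$ observations, $d$ standard Gaussian covariates, a known intercept, zero true slopes and a Gaussian prior. Let the expected number of events be about $m$, where $d\log n\ll m\ll\min(d^2,n)$. If $n$ is superpolynomial in $d$ and $d/(\sqrt m\log n)\to\lambda>0$, the best exact chain with a precomputed summary of $n^{o(1)}$ bits reads $n^{\min(1,\lambda)+o(1)}$ observations per effective sample. A chain with total-variation bias $n^{-\omega(1)}$ reads only polynomially many in $d$. The lower bound holds on typical data, for arbitrary summaries, without reversibility. We give versions for pseudo-marginal methods and, when $\lambda>1$, for samplers with finite memory. For log-link Poisson regression with unit mean and $d\log d\ll n\ll d^2/\log^2d$, an exact chain with $O(d^2\log d)$ summary bits needs $\Omega(n/\log d)$ reads per effective sample.

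## 1 Introduction

Markov chain Monte Carlo (MCMC) becomes expensive when every iteration must visit all $n$ observations. Subsampling algorithms compute a summary of the data once and then read a small random batch per iteration. Some accept a small error in the invariant distribution (Quiroz et al., 2019). Others are *exact*, meaning that the posterior itself is invariant (Maclaurin and Adams, 2014; Bierkens et al., 2019; Cornish et al., 2019; Zhang et al., 2020). A basic question is how much exactness costs.

The MH-SS algorithm of Prado, Nemeth and Sherlock (2024) shows where a cost might arise. Its batch size is set by Cauchy–Schwarz-type bounds, which allow for a covariate vector aligned with the displacement of the parameter. The authors observe (Section 4.2.2 and Appendix F) that in high dimensions these vectors are usually almost perpendicular, so the bounds are very loose. They see no way to exploit this without order $n$ work per iteration. Could a different proposal, acceptance rule or control variate do so?

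For rare-event regression with Gaussian covariates, we prove that none can. Let $m$ be the expected number of events and put $\Lambda=d/\sqrt m$. This is the norm of a covariate vector times the posterior radius. Under Assumption 1 below, on typical data, an exact chain with an $S$-bit summary satisfies
$$(S+d)(m+\mathsf{Cost})\ \ge\ n^{-o(1)}\min\{n,\,me^{\Lambda}\},$$
where $\mathsf{Cost}$ counts reads per effective sample for the posterior mean. A corrected form of MH-SS attains the same exponent. Without the correction, its cost is polynomial in $d$ and its bias is smaller than every power of $1/n$. There are sequences of problems on which the two costs are $n^{1-o(1)}$ and $(\log n)^{O(1)}$.

Section 2 defines the model and the algorithms, and Section 3 discusses earlier work. Section 4 presents the results, whose proofs are in Appendix A. Section 5 discusses their scope.

## 2 Exact and clipped subsampling

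### 2.1 The model

Let $0<p\le1$ and $m=np$. With known intercept $\log p$ and prior $\mathsf N(0,I_d)$, the posterior is
$$\pi(\theta)\propto\exp\Big[-\tfrac12\|\theta\|^2+\sum_{i=1}^n\{y_ix_i^\top\theta-f(x_i^\top\theta)\}\Big].$$
Here $f(u)=\log(1+pe^u)$ for logistic regression and $f(u)=pe^u$ for Poisson regression.

The data $D$ come from the model at $\theta=0$, with independent covariates $x_i\sim\gamma:=\mathsf N(0,I_d)$. Thus the responses are independent of the covariates. Observations with $y_i=0$ are *controls*. Write
$$r=\sqrt{d/m},\qquad \Lambda=r\sqrt d=d/\sqrt m.$$
All limits are as $d\to\infty$, and $a\ll b$ means $a/b\to0$.

**Assumption 1 (rare events).** The model is logistic or Poisson, and $d\log n\ll m\ll\min(d^2,n)$.

**Assumption 2 (ordinary counts).** The model is Poisson with $p=1$, and $d\log d\ll n\ll d^2/\log^2d$.

Under either assumption, $r\to0$, $\Lambda\to\infty$ and $\log n\ll m/d\ll d$.

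### 2.2 Subsampling algorithms and their cost

An algorithm has free access to:

- all responses $y=(y_1,\dots,y_n)$;
- a *summary* $\sigma(D)\in\{0,1\}^S$, which is an arbitrary function of the data;
- a *tag* of $S_0$ bits for each observation $i$, which is an arbitrary function of $(i,x_i,y,\sigma)$.

A *read* reveals one vector $x_i$ exactly. Reads may be adaptive, computation is free, and all maps are measurable.

A *subsampling chain* has state $(\theta,v)$, where $v$ is optional and might be a velocity. Each iteration is a randomised procedure making finitely many reads. The chain is *exact on $D$* if it leaves $\pi(\mathrm d\theta)\nu(\mathrm dv\mid\theta)$ invariant, where $\nu$ depends only on the free information.

This class contains MH-SS, scalable Metropolis–Hastings, TunaMH and the subsampled zig-zag process observed at regular times, provided their precomputed sums are stored to finite precision. Their sampling weights, rounded upwards, are tags.

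At stationarity, let $\mathbb E(B)$ be the mean number of reads per iteration, and let $\bar\theta_t=t^{-1}\sum_{s=1}^t\theta_s$. Define
$$\tau=\sup_{t\ge1}\frac{t\,\mathbb E\|\bar\theta_t-\mathbb E_\pi\theta\|^2}{\mathbb E_\pi\|\theta-\mathbb E_\pi\theta\|^2}\ge1,\qquad \mathsf{Cost}=\tau\,\mathbb E(B),$$
with $\mathsf{Cost}=\infty$ if $\tau=\infty$. When autocorrelations are non-negative, $\tau$ is a variance-weighted average of the coordinates' integrated autocorrelation times. For a reversible chain, $\tau$ is at most $2$ divided by the spectral gap.

Pseudo-marginal methods and Firefly Monte Carlo use an *extended target*
$$\Pi(\mathrm d\theta,\mathrm dv)\propto\widehat L(\theta,v)\,\mathrm d\theta\,\nu(\mathrm dv\mid\theta).$$
Here $\widehat L\ge0$ is computed deterministically from $(\theta,v)$, the free information and adaptive reads, and $\nu$ again depends only on the free information. We call $\Pi$ exact on $D$ if its $\theta$-marginal is $\pi$. Its $\mathsf{Cost}$ is the mean number of reads in one evaluation of $\widehat L$ under $\Pi$.

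### 2.3 Clipped MH-SS and its exact correction

Let $\widehat\theta$ be $m^{-1}\sum_i\{y_i-f'(0)\}x_i$ rounded to the grid $d^{-2}\mathbb Z^d$, and replaced by $0$ if it lies outside $[-1,1]^d$. It takes at most $d^{3d}$ values. Fix $\delta\in(0,1)$. The summary holds $\widehat\theta$ and one bit recording whether
$$\big|\|x_i\|-\sqrt d\big|\le\delta\sqrt d\quad\text{and}\quad|x_i^\top\widehat\theta|\le1\qquad\text{for all }i.\tag{1}$$
If (1) fails, both algorithms below revert to full-data random-walk Metropolis (RWM).

Let $\tilde f$ equal $f$ on $(-\infty,1]$ and follow its tangent line thereafter. Then $\tilde f\le f$, and $\tilde f'$ and $\tilde f''$ lie in $[0,ep]$. Let $\tilde\pi$ be the posterior with $\tilde f$ in place of $f$.

**Algorithm 1 (clipped MH-SS).** With probability $1/2$, stay at $\theta$. Otherwise:

1. Propose $\theta'\sim\mathsf N(\theta,(20md)^{-2}I_d)$ and set $M=2ep\sqrt d\,\|\theta'-\theta\|$.
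2. Define $\Delta_i=\tilde f(x_i^\top\theta')-\tilde f(x_i^\top\theta)$, $\phi_i=M+\min(0,\Delta_i)$ and $\phi_i'=\phi_i-\Delta_i$. Generate independent $N_i\sim\mathsf{Pois}(\phi_i)$ by thinning $\mathsf{Pois}(nM)$ uniform indices.
3. Read the observations with $y_i>0$, and accept with probability
$$1\wedge\exp\Big\{\tfrac12\|\theta\|^2-\tfrac12\|\theta'\|^2+\sum_iy_ix_i^\top(\theta'-\theta)\Big\}\prod_i(\phi'_i/\phi_i)^{N_i}.$$

Since $|\Delta_i|\le M$, this is an instance of MH-SS. It is $\tilde\pi$-reversible by Proposition 1 of Prado et al. (2024).

Now put $h_i(\theta)=(f-\tilde f)(x_i^\top\theta)\ge0$ and $h=\sum_ih_i$, so that $\pi\propto\tilde\pi e^{-h}$. If $\|\theta-\widehat\theta\|\le(1+\delta)r$, Cauchy–Schwarz and (1) give
$$h_i(\theta)\le\bar h:=p\exp\{1+(1+\delta)^2\Lambda\}.$$

**Algorithm 2 (exact correction).** Repeat the following until success, then return the current point.

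1. Make $d^6$ iterations of Algorithm 1.
2. If $\bar h\ge1$ or $\|\theta-\widehat\theta\|>(1+\delta)r$, read all the data and succeed with probability $e^{-h(\theta)}$.
3. Otherwise, draw $\mathsf{Pois}(n\bar h)$ uniform indices and retain each drawn index $i$ with probability $h_i(\theta)/\bar h$. Succeed if none is retained.

**Proposition 1.** *Algorithm 2 is $\pi$-reversible. If Step 1 has spectral gap at least $1/2$, so does Algorithm 2. Its mean number of reads is the stationary mean for one repetition divided by $\tilde\pi(e^{-h})$.*

*Proof.* Each repetition succeeds with probability $e^{-h(\theta)}$. The chain of pairs (position, outcome) is reversible, and its spectrum is that of Step 1 together with $0$. Algorithm 2 is this chain watched at successes. It is therefore reversible for $\tilde\pi e^{-h}/\tilde\pi(e^{-h})=\pi$, and Kac's formula gives the number of reads.

For a function $g$ on successful states, let $\bar g$ be its harmonic extension to all pairs. The two Dirichlet forms satisfy
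$$\tilde\pi(e^{-h})\,\mathcal E_{\rm watched}(g)=\mathcal E(\bar g)\ge\tfrac12\mathsf{Var}(\bar g)\ge\tfrac12\tilde\pi(e^{-h})\,\mathsf{Var}_\pi(g).\qquad\square$$

## 3 Existing limits on subsampling

### 3.1 Bounds that also apply to approximate algorithms

The closest general result is that of Johndrow, Pillai and Smith (2020). They show that subsampling gains little if the posterior varies substantially between data sets that share the control variates and the observations read. Their argument applies to approximate chains too, and so does not isolate the cost of exactness. The data sets compared in the proof of Theorem 1 have posteriors at total-variation distance $o(1)$.

Molina et al. (2017) rule out small coresets for Poisson regression by aligning a parameter value with one observation. They require accuracy at every parameter value, for worst-case data. We use alignment too, but with random data and at parameter values that the chain typically visits.

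On the positive side, Chen et al. (2026) show that light-tailed stochastic gradients permit log-concave sampling at a cost polylogarithmic in the inverse error. Sen et al. (2020) develop exact zig-zag subsampling for imbalanced logistic regression, and report that control variates lose efficiency as the imbalance grows.

### 3.2 Bounds specific to exact algorithms

Jacob and Thiery (2015) show that non-negative unbiased estimation generally requires almost-sure bounds on the input estimators. Zhang et al. (2020) bound the batch size of exact, stateless Metropolis–Hastings tests for a worst-case target and proposal. Neither result allows an arbitrary precomputed summary, which might encode much better bounds than those of MH-SS.

We handle summaries by hiding a block of observations that is too large for the summary to describe. This device is familiar from lower bounds for computation with advice (Yao, 1990). We combine it with a change of measure along the chain and a Gaussian transport inequality. We know of no earlier superpolynomial separation between exact and high-accuracy subsampling that allows arbitrary summaries.

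## 4 Theoretical results

The probabilities in the following statements refer to the random data.

### 4.1 The optimal cost of exactness

**Theorem 1.** *Let Assumption 1 hold, let $S_0\ll m/d$, and fix $\varepsilon\in(0,1)$. For any subsampling chain, and for any extended target,*
$$\mathbb P\Big[\text{it is exact on }D\ \text{ and }\ (S+d)(m+\mathsf{Cost})\le n^{-\varepsilon}\min\{n,me^\Lambda\}\Big]\to0.$$

Tags of $O(\log n)$ bits are always allowed. The algorithm need not be exact on every data set, so it gains nothing by giving up on unusual ones.

**Theorem 2.** *Let Assumption 1 hold, fix $\varepsilon\in(0,1)$ and take $\delta=\varepsilon/4$. Algorithms 1 and 2 use $O(d\log d)$ summary bits and no tags. With probability tending to one:*

1. *Algorithm 1 has $\mathsf{Cost}\le2d^8$, and $\|\tilde\pi-\pi\|_{\rm TV}\le e^{-m/(100d)}=n^{-\omega(1)}$.*
2. *Algorithm 2 is exact and has $\mathsf{Cost}\le10\,[d^8+\min\{n,me^{(1+\varepsilon)\Lambda}\}]$.*

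We have not optimised the power of $d$. When $d=n^{o(1)}$, the two theorems match.

**Corollary 1.** *Let Assumption 1 hold, with $\log n\gg\log d$ and $\Lambda/\log n\to\lambda\in(0,\infty]$. Among exact subsampling chains with $S=n^{o(1)}$ and $S_0\ll m/d$, the optimal cost on typical data is*
$$n^{\min(1,\lambda)+o(1)}.$$
*Bias $n^{-\omega(1)}$ is attainable at cost $2d^8=n^{o(1)}$.*

For example, take $m=d^{3/2}$ and $n=\lceil\exp(d^{1/4}/2)\rceil$. Exactness costs $n^{1-o(1)}$ reads, whereas bias $e^{-\sqrt d/100}$ costs $O(\log^{32}n)$.

Theorem 1 also applies at polynomial sample sizes. If $m=d^{3/2}$, $n=d^K$ with $K\ge4$, and $S=O(d^2\log d)$, then exactness costs at least $n^{1-o(1)}/d^2$.

**Remark 1.** The mechanism is as follows. An unread control aligned with $\theta-\widehat\theta$ would lower the posterior density at $\theta$ by a fraction of roughly $\min(1,pe^\Lambda)$. For any one data set, the affected region has negligible mass. But the regions arising from data sets with the same summary cover almost all of the posterior. An exact algorithm must get the density right for each of these data sets.

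### 4.2 Samplers with memory

A sampler might carry data-dependent information in a form not covered above. To allow for this, give it a further string $W\in\{0,1\}^S$ whose conditional law given $D$ is arbitrary. For instance, $W$ could be its memory at any moment of a long run.

The sampler then uses fresh randomness and adaptive reads to output $S+d$ draws. Call it *valid on $D$* if each draw has law exactly $\pi$, and their joint law is within total-variation distance $1/2$ of $\pi^{\otimes(S+d)}$. Let $N$ be its expected total number of reads.

**Theorem 3.** *Let Assumption 1 hold, with $\liminf\Lambda/\log n>1$ and $S_0\ll m/d$. For every fixed $\varepsilon\in(0,1)$,*
$$\mathbb P\big[\text{the sampler is valid on }D\ \text{ and }\ (S+d)(m+N)\le n^{1-\varepsilon}\big]\to0.$$

If $S+d=n^{o(1)}$, each draw therefore costs $n^{1-o(1)}$ reads on average.

### 4.3 Poisson regression with the log link

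Prado et al. (2024) treat counts with mean $\log(1+e^\eta)$, for which the log-likelihood has bounded curvature. With the canonical mean $e^\eta$, there is an obstruction even when events are common.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Under Assumption 2, for any subsampling chain with $S_0\ll d$ and $1\le S\le cnd$,*
$$\mathbb P\big[\text{it is exact on }D\ \text{ and }\ \mathsf{Cost}\le c\,n\min\{1,d^2/S\}\big]\to0.$$

A gradient and Hessian stored to polynomial precision occupy $O(d^2\log d)$ bits. With any summary of that size, an effective sample costs $\Omega(n/\log d)$ reads.

## 5 Discussion

In these models, the cost of exactness is governed by the largest value that a linear predictor could take over the bulk of the posterior. High accuracy depends only on the values that it typically takes. Under the conditions of Corollary 1, the Cauchy–Schwarz bound gives the correct exponent for exact chains, however loose it is for the observed data.

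The results are asymptotic, and we make no numerical claim at moderate $d$. The exponent is proved for a known intercept and zero true slopes, although any general-purpose exact method must handle that case.

The lower bounds do not cover infinite-precision summaries or signed estimators such as that of Quiroz et al. (2021). They say nothing when the summary has order $n$ bits or more, as a spatial index would. Whether such an index permits exact sampling in time $n^{o(1)}$ per draw remains open.

## Appendix A: Proofs of the theoretical results

Throughout, $d$ is sufficiently large. We identify $\theta$ with $z=\sqrt m(\theta-\widehat\theta)$, and write
$$\mathcal K=\{\|z\|\le(1+\delta)\sqrt d\},\qquad\mathcal B=\{\|\theta\|\le4r\}.$$
Partition $\mathcal K$ into finitely many *cells* $\Gamma$, each of positive volume and of diameter at most $1$ in the $z$-coordinates.

We use two transport results. First, $W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma)$ (Talagrand, 1996). Second, if $\mu$ has a density, the optimal quadratic coupling from $\mu$ is given by a map (Brenier, 1991).

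### A.1 Preliminaries

**Lemma 1.** *Let Assumption 1 or 2 hold and fix $\delta\in(0,1)$. With probability tending to one, (1) holds,*
$$\|\widehat\theta\|\le2r,\quad \sum_iy_i\le2m,\quad\max_iy_i\le\log n,\quad\Big\|\sum_ix_ix_i^\top\Big\|\le1.1n,$$
*and:*

- *(a) on $\mathcal K$, the posterior law of $z$ has density at most $e^{\delta^4d}$ with respect to $\gamma$;*
- *(b) $\pi(\mathcal K^c)\le e^{-\delta^2d/4}$ and $\mathbb E_\pi\|z\|^2\le5d$, and likewise for $\tilde\pi$;*
- *(c) $\pi\{\theta\in\mathcal K:\sum_if(x_i^\top\theta)>n^2\}\le e^{-d}$.*

We call such data *regular*. For regular data, $\mathcal K\subset\mathcal B$.

*Proof.* The bounds on $y_i$ and $\|x_i\|$ are standard tail bounds, and $\|\sum x_ix_i^\top\|=n\{1+o_P(1)\}$ because $n\gg d$.

Let $\xi=\sum_i\{y_i-f'(0)\}x_i$. Given $y$, it is centred Gaussian with covariance $m\{1+o_P(1)\}I_d$. This bounds $\|\widehat\theta\|$. Separating the $i$th term of $\xi$ gives
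$$\max_i|x_i^\top\xi|/m=O_P\big(r^2\log n+r\sqrt{\log n}\big)=o_P(1).$$
Rounding moves $\xi/m$ by at most $d^{-3/2}$, so $\max_i|x_i^\top\widehat\theta|=o_P(1)$.

Put $g(u)=f(u)-f(0)-f'(0)u$. Then $\pi\propto e^{-V}$, and we compare $V$ with the Gaussian potential $V_0$:
$$V(\theta)=\tfrac12\|\theta\|^2-\xi^\top\theta+\sum_ig(x_i^\top\theta),\qquad V_0(\theta)=\tfrac m2\|\theta\|^2-m\widehat\theta^\top\theta.$$
Their linear terms differ by $O(1)$ on $\mathcal B$.

*Lower bound on $V$.* Let $a=\sqrt r$. Let $\psi(u)$ equal $u^2/2$ for $|u|\le a$ and $a|u|-a^2/2$ otherwise. As $f$ is convex and $f''=p\{1+o(1)\}$ on $[-a,a]$, we have $g\ge\{1-o(1)\}p\psi$. As $r/a\to0$, we have $\mathbb E\psi(x_i^\top\theta)=\{1-o(1)\}\|\theta\|^2/2$ uniformly on $\mathcal B$.

The function $\psi$ is $a$-Lipschitz and vanishes at zero. Symmetrisation and contraction (Ledoux and Talagrand, 1991) therefore give
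$$p\,\mathbb E\sup_{\mathcal B}\Big|\sum_i\{\psi(x_i^\top\theta)-\mathbb E\psi(x_i^\top\theta)\}\Big|\le16\,p\,a\,r\sqrt{nd}\le16ad.$$
Hence $V\ge V_0-o_P(d)$ on $\mathcal B$.

*The normalising constant.* Under $\theta\sim\mathsf N(\widehat\theta,I_d/m)$, each $x_i^\top\theta$ is Gaussian, with mean and variance uniformly $o_P(1)$. Since $g(u)\le p(e^u-1-u)$,
$$\mathbb E_\theta\sum_ig(x_i^\top\theta)\le\{1+o_P(1)\}\frac p2\,\mathbb E_\theta\sum_i(x_i^\top\theta)^2\le\frac m2\mathbb E_\theta\|\theta\|^2+o_P(d).$$
So $\mathbb E_\theta(V-V_0)\le o_P(d)$. Two applications of Jensen's inequality give
$$\int e^{-V}\ge e^{-o_P(d)}\int e^{-V_0},\qquad V(\widehat\theta)\le V_0(\widehat\theta)+d/2+o_P(d).$$
The density of $z$ with respect to $\gamma$ is thus at most $e^{o_P(d)}$ on $\{\|z\|\le2\sqrt d\}$. This proves (a). By Gaussian concentration, it also bounds the mass of $\{(1+\delta)\sqrt d<\|z\|\le2\sqrt d\}$ by $e^{o_P(d)-\delta^2d/2}$.

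*Tails.* At $\|z\|=2\sqrt d$ we have $V-V_0(\widehat\theta)\ge2d-o_P(d)$. By convexity along rays, at $\|z\|=s\sqrt d$ with $s\ge2$,
$$V-V_0(\widehat\theta)\ge d(1/2+3s/4)-s\cdot o_P(d).$$
The ball of radius $\sqrt d$ has volume at most $(2\pi e)^{d/2}$. So for $s\ge2$, the posterior density of $s$ is at most $ds^{d-1}e^{-0.7sd}\le de^{-0.3sd}$. This proves (b). Every step also applies to $\tilde f$.

On the set in (c), $V\ge n^2-n-O(m\Lambda)\ge n^2/2$. Part (c) follows from the bound on the normalising constant. $\square$

In the lower bounds we take $\delta\le1/200$ and put
$$u_0=0.9\Lambda,\qquad u_1=(1-4\delta)\Lambda,\qquad u_2=(1+4\delta)\Lambda.$$
Suppose that $x$ satisfies (1), that $z,z'\in\mathcal K$, and that $\|x-z\|\le\delta\sqrt d$. Then the corresponding parameters satisfy
$$x^\top\theta\ge u_1,\qquad x^\top\theta'\le u_2,\qquad x^\top\theta'\le u_0\ \text{ if }\ \|z-z'\|\ge\sqrt d/2.\tag{2}$$
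Indeed, $x^\top z\ge(1-3\delta)d$ and $x^\top z'\le(1+\delta)^2d$. In the last case, polarisation gives $x^\top z'\le\{(1+\delta)^2-(1/2-\delta)^2/2\}d\le0.89d$.

Call a random time $\kappa\in\{0,\dots,t\}$ a *backward time* if each event $\{\kappa=s\}$ is determined by $\theta_s,\dots,\theta_t$.

**Lemma 2 (an efficient chain moves far).** *Let $D$ be regular, and let the chain be exact and stationary with $\tau<\infty$. Let $\eta\in[1/n,1]$ and $t=\lceil\tau/\eta\rceil$. The expected number of reads up to time $t$ is at most $2\mathsf{Cost}/\eta$. There is a backward time $\kappa$, taking at most $2n$ values, such that*
$$\mathbb P(\kappa=0)\le161\eta,\qquad\|z_\kappa-z_t\|\ge\sqrt d/2\ \text{ whenever }\kappa\ge1.$$

*Proof.* The first claim holds because $t\le2\tau/\eta$.

Draw $L=\lceil1/\eta\rceil$ independent uniform times from $\{1,\dots,t\}$, and let $\hat z$ be the average position at these times. With $\bar z=\mathbb E_\pi z$,
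$$\mathbb E\|\hat z-\bar z\|^2\le(\tau/t+1/L)\,5d\le10\eta d.$$
Fix times for which this bound holds. Let $\kappa$ be the last of them at which $\|z_s-z_t\|\ge\sqrt d/2$, or $0$ if there is none.

If $\kappa=0$, then $\|\hat z-\bar z\|\ge\sqrt d/4$ or $\|z_t-\bar z\|\le3\sqrt d/4$. The first event has probability at most $160\eta$. Every ball of radius $3\sqrt d/4$ has $\gamma$-measure at most $0.94^d$, so by Lemma 1 the second has probability $e^{-\Omega(d)}\le\eta$. $\square$

### A.2 Two lemmas on unread observations

For a set $J$ of controls, write $F(\theta)=\sum_{j\in J}f(x_j^\top\theta)$. Primes refer to a second data set $D'$.

**Lemma 3 (change of data).** *Let $D$ and $D'$ differ only in the covariates in $J$, and have the same summary and tags. Suppose that the chain is exact on both, and put $H=F'-F$. For the stationary chain on $D$, every backward time $\kappa$ and every measurable set $\Gamma$,*
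$$\mathbb E\big[e^{H(\theta_t)-H(\theta_\kappa)};\ \theta_t\in\Gamma,\ J\text{ is unread up to time }t\big]\le\pi(\Gamma).$$

*Proof.* We have $\pi'=e^{-H}\pi/\pi(e^{-H})$. From a common state and with common randomness, the two chains agree until they read an element of $J$.

Let $E_s$ be the event that $\kappa=s$, that $\theta_t\in\Gamma$, and that $J$ is unread between times $s$ and $t$. It depends only on the run from time $s$ onwards. By the Markov property and stationarity at time $s$,
$$\mathbb E[e^{H(\theta_t)-H(\theta_s)};E_s]=\pi(e^{-H})\,\mathbb E'[e^{H(\theta_t)};E_s].$$
The events $E_s$ are disjoint. So the right-hand sides sum to at most $\pi(e^{-H})\,\pi'(e^H1_\Gamma)=\pi(\Gamma)$. $\square$

To use Lemma 3, we need a block with one covariate aligned with the end of the path, and no other covariate aligned with its start. The next lemma finds one in every sufficiently large set of blocks.

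**Lemma 4 (alignment).** *Let $A\subset(\mathbb R^d)^k$ satisfy $\gamma^k(A)\ge e^{-bk}$. On a probability space with law $Q$, let $Z\in\mathcal K$ have relative entropy at most $b'$ with respect to $\gamma$. Let $\rho\in(0,1)$, and let $U(x)$ be events such that, for every $x$ occurring in a member of $A$,*
$$Q\{U(x)\}\le\beta:=\rho\,e^{-8b}/(16k^3).$$
*Then there are $(x'_1,\dots,x'_k)\in A$, an index $j$ and a cell $\Gamma$ with $Q(Z\in\Gamma)>0$ such that*
$$\sup_{z\in\Gamma}\|x'_j-z\|\le\sqrt{8b}+\sqrt{8b'}+1,\qquad Q\Big\{\bigcup_{l\ne j}U(x_l')\ \Big|\ Z\in\Gamma\Big\}\le\rho.$$

*Proof.* Replace $U(x)$ by the empty set wherever its probability exceeds $\beta$. Let $\mu=\gamma^k(\cdot\mid A)$, and let $\bar\mu$ be the average of its $k$ marginals. Superadditivity and convexity of relative entropy give $\mathrm{KL}(\bar\mu\|\gamma)\le b$.

There is therefore a map $T$ from $\bar\mu$ to the law of $Z$ with root-mean-square displacement at most $R=\sqrt{2b}+\sqrt{2b'}$. Let $\Gamma(x)$ be the cell containing $T(x)$.

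Call $x$ *usable* if $\|T(x)-x\|\le2R$, $(\mathrm d\bar\mu/\mathrm d\gamma)(x)\ge1/4$ and $Q\{Z\in\Gamma(x)\}>0$. Usable points have $\bar\mu$-mass at least $1/2$. Hence, with $\mu$-probability at least $1/3$, a block has at least $k/4$ usable points.

Write $x\to x'$ if $x$ is usable and $Q\{U(x')\mid Z\in\Gamma(x)\}>\rho/k$. For fixed $x'$, the $\bar\mu$-average of this conditional probability is $Q\{U(x')\}\le\beta$. Markov's inequality gives
$$\gamma\{x:x\to x'\}\le4k\beta/\rho.\tag{3}$$

Suppose that the conclusion fails. Then in every member of $A$, each usable point has an arrow to another point of the block. Choose one arrow for each usable point. The cycles of the resulting graph are disjoint and have length at least two. If there are at least $k/4$ usable points, deleting one arrow per cycle leaves an acyclic graph with at least $q=\lceil k/8\rceil$ arrows.

There are at most $k^{2q}$ acyclic patterns of $q$ arrows with distinct tails. Each has $\gamma^k$-probability at most $(4k\beta/\rho)^q$. To see this, use (3) to integrate out a tail that has no incoming arrow, and repeat. Thus
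$$e^{-bk}/3\le(4k^3\beta/\rho)^q\le e^{-bk}/4,$$
a contradiction. $\square$

### A.3 Proof of Theorem 1

Set
$$G=\min(1,pe^\Lambda),\qquad\eta=n^{-\varepsilon/5},\qquad\delta=\varepsilon/200,\qquad k=\lceil(S+d)\log^2n\rceil.$$
Suppose that, along a subsequence, the event in the theorem has probability at least $c_0>0$. On that event,
$$kp\le\eta^4G,\qquad k\,\mathsf{Cost}/n\le\eta^4G.\tag{4}$$
We treat chains first, taking $t$ and $\kappa$ from Lemma 2.

**Step 1: many data sets with the same free information.** Choose $J$ uniformly among sets of $k$ controls. Let $\pi_0$ be the posterior given the observations outside $J$, conditioned on $\mathcal B$. Put $\beta_0=e^{-m/(64d)}=n^{-\omega(1)}$. Consider three conditions:

- (i) $D$ is regular and belongs to the event in the theorem;
- (ii) $\pi_0(x_j^\top\theta>1)\le\beta_0$ for every $j\in J$;
- (iii) the stationary chain reads an element of $J$ by time $t$ with probability at most $\eta^2G$.

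Each $x_j$ with $j\in J$ is independent of $\pi_0$, so $\mathbb E\,\pi_0(x_j^\top\theta>1)\le e^{-1/(32r^2)}=\beta_0^2$. Thus (ii) fails with probability at most $k\beta_0$.

Given $D$ satisfying (i), there are at least $n/2$ controls. By Lemma 2 and (4), the probability in (iii) has mean at most $4\eta^3G$ over $J$. So (iii) fails with probability at most $4\eta$.

All three conditions therefore hold with probability at least $c_0/2$. Fix $y$, $J$ and the covariates outside $J$ so that this remains true conditionally. The remaining block has law $\gamma^k$. Next fix $(\sigma,\widehat\theta)$ so that the blocks with these values that satisfy (i)–(iii) have measure at least
$$a_0=\tfrac12c_0\,2^{-S}d^{-3d}=e^{-o(k)}.$$

The tags now divide $(\mathbb R^d)^k$ into at most $2^{kS_0}$ product sets, which we call boxes. Discard the boxes in which our blocks have relative measure below $a_0/3$, or absolute measure below $a_02^{-kS_0}/3$. This removes measure at most $2a_0/3$, so some box remains. Let $A$ be the set of our blocks in it. Then
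$$\gamma^k(A\mid\text{box})\ge e^{-o(k)},\qquad\gamma^k(A)\ge e^{-bk},\qquad b=S_0+1\ll m/d.\tag{5}$$
All members of $A$ give the same free information, the same $\widehat\theta$ and the same $\pi_0$.

For each member, (ii) shows that $F\le ekp$ outside a set of $\pi_0$-measure $k\beta_0$. Hence $\pi_0(e^{-F})=1-o(1)$, and uniformly over $A$,
$$\pi\le2e^{-F}\pi_0\ \text{ on }\mathcal B,\qquad\|\pi-\pi_0\|_{\rm TV}=o(1).\tag{6}$$

**Step 2: choice of the second data set.** Fix $D$ with its block in $A$, and run its stationary chain. Let $E_0$ be the event that $J$ is unread, $F(\theta_t)\le ekp$ and $z_\kappa\in\mathcal K$. Since $G\ge1/n$,
$$\mathbb P(E_0^c,\ z_t\in\mathcal K)\le\eta^2G+2k\beta_0+2ne^{-\delta^2d/4}\le2\eta^2G.$$
Call a cell *good* if
$$\mathbb P(E_0^c\mid z_t\in\Gamma)\le10\eta^2G,\qquad\mathbb P(\kappa=0\mid z_t\in\Gamma)\le1000\eta.$$
By Markov's inequality, the good cells have posterior mass at least $1/2$.

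Let $Q$ be the law of the run conditioned on ending in a good cell. We apply Lemma 4 with
$$Z=z_t,\quad b'=\delta^4d+\log2,\quad\rho=\eta^2G,\quad U(x)=\{z_\kappa\in\mathcal K,\ x^\top\theta_\kappa>1\}.$$
By (ii), (6) and a union bound over the values of $\kappa$, we have $Q\{U(x)\}\le8n\beta_0$ for every $x$ occurring in $A$. This is small enough because $b+\log n\ll m/d$.

We obtain $D'$ with its block in $A$, an index $j$, and a good cell $\Gamma$ all of whose points lie within $\delta\sqrt d$ of $x_j'$. Moreover, $E_1=E_0\setminus\bigcup_{l\ne j}U(x_l')$ satisfies
$$\mathbb P(E_1\mid z_t\in\Gamma)\ge1-11\eta^2G.$$

**Step 3: contradiction.** On $E_1\cap\{z_t\in\Gamma\}$, the terms of $F'(\theta_\kappa)$ with $l\ne j$ sum to at most $ekp$. Since $f$ is positive and increasing, (2) gives
$$H(\theta_t)-H(\theta_\kappa)+2ekp\ \ge\ \begin{cases}f(u_1)-f(u_0),&\kappa\ge1,\\-f(u_2),&\kappa=0.\end{cases}$$
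Insert this in Lemma 3, divide by $\pi(\Gamma)$, and use $e^u\ge\max(0,1+u)$. As $\mathbb P(E_1,\kappa\ge1\mid z_t\in\Gamma)\ge1/2$,
$$e^{2ekp}\ge1-11\eta^2G+\tfrac12\{f(u_1)-f(u_0)\}-1000\eta\min\{1,f(u_2)\}.\tag{7}$$

In both models, $f'(u)\ge\frac12\min(1,pe^u)$ and $f(u)\le pe^u$. Also $pe^{u_1}=p^{4\delta}(pe^\Lambda)^{1-4\delta}\ge n^{-4\delta}G$, and $\Lambda\le\log n$ whenever $G<1$. Therefore
$$f(u_1)-f(u_0)\ge f'(u_1-1)\ge n^{-4\delta}G/6,\qquad\min\{1,f(u_2)\}\le n^{4\delta}G.\tag{8}$$
By (4), $e^{2ekp}\le1+\eta^2G$. So (7) implies
$$n^{-4\delta}/12\le12\eta^2+1000\,\eta\,n^{4\delta}.$$
This is false for large $n$, because $8\delta<\varepsilon/5$.

**Extended targets.** Repeat Step 1, with (iii) referring to one evaluation of $\widehat L$ under $\Pi$. The set of $(\theta,v)$ at which $J$ is unread is the same for all members of $A$, and so is $\widehat L$ on that set. Hence $\Pi'\ge(1-\eta^2G)\Pi$ there.

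By (ii), (4) and (6), $\pi(e^{-H})\ge\pi(e^{-F'})\ge1-\eta^2G$. It follows that
$$\mathbb E_\Pi[e^{H(\theta)};\ \theta\in\Gamma,\ J\text{ unread}]\le(1-\eta^2G)^{-2}\pi(\Gamma).$$
Now repeat Step 2 with the conditions on $\kappa$ omitted and every $U(x)$ empty. For the resulting $D'$ and $\Gamma$, the left side is at least $(1-10\eta^2G)e^{f(u_1)-ekp}\pi(\Gamma)$. Thus $f(u_1)=O(\eta^2G)$, contradicting (8). $\square$

### A.4 Proof of Theorem 2

We work on regular data.

**Bias.** Both $\pi$ and $\tilde\pi$ dominate $\tilde\pi e^{-h}$, so $\|\pi-\tilde\pi\|_{\rm TV}\le\tilde\pi(h>0)$. Let $\tilde\pi_i$ be the clipped posterior without observation $i$, conditioned on $\mathcal B$. Put
$$q_i=\tilde\pi_i\big(e^{y_i|x_i^\top\theta|};\ |x_i^\top\theta|>1\big).$$
The vector $x_i$ is independent of $(y,\tilde\pi_i)$. When $y_i\le\log n$, Cauchy–Schwarz gives
$$\mathbb E(q_i\mid y)\le2\exp\{16r^2\log^2n-m/(64d)\}.$$
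Hence $\sum_iq_i\le e^{-m/(70d)}$ with probability tending to one.

The $i$th clipped likelihood factor is at most $e^{y_i|x_i^\top\theta|}$. It is at least $1/(en)$ when $|x_i^\top\theta|\le1$. Consequently $\tilde\pi(|x_i^\top\theta|>1\mid\mathcal B)\le6nq_i$, and
$$\tilde\pi(h>0)\le6n\,e^{-m/(70d)}+\tilde\pi(\mathcal K^c)\le e^{-m/(100d)}.$$

**Cost of Algorithm 1.** The potential of $\tilde\pi$ is $1$-strongly convex and $4m$-smooth. For such a potential, RWM with proposal variance $s^2I_d$ has spectral gap at least $10^{-4}s^2e^{-8mds^2}$ (Andrieu et al., 2022, lower bound in Theorem 1). Here this is $\Omega\{(md)^{-2}\}$.

With probability $e^{-nM}$, Algorithm 1 draws no indices. Its acceptance ratio is then at least $e^{-nM}$ times that of RWM. So proposals with $nM\le1$ are accepted at least $e^{-2}$ times as often as under RWM.

The remaining proposals have probability at most $e^{-d}$ from every state. By reversibility, they contribute at most $2e^{-d}\mathsf{Var}(g)$ to the RWM Dirichlet form of a function $g$. Algorithm 1 therefore has gap $\Omega\{(md)^{-2}\}$, which exceeds $d^{-6}$ because $m\ll d^2$. It makes at most $2m+1\le d^2$ reads per iteration on average. Hence $\mathsf{Cost}\le2d^8$.

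**Cost of Algorithm 2.** Algorithm 1 is lazy, so Step 1 has gap at least $1-e^{-1}$. Proposition 1 gives $\tau\le4$. Under $\tilde\pi$, one repetition makes on average at most
$$d^8+\min(n,n\bar h)+n\,\tilde\pi(\mathcal K^c)$$
reads. The last term tends to zero, $n\bar h\le me^{(1+\varepsilon)\Lambda}$, and $\tilde\pi(e^{-h})\ge1/2$. The claim follows. $\square$

### A.5 Proof of Theorem 3

Here $G=1$. Take $\delta\le\varepsilon/200$ small enough that $f(u_1)\to\infty$. Suppose that the theorem fails, and repeat Step 1 of A.3 with $N$ in place of $\mathsf{Cost}$. This gives a set $A$ satisfying (5) and (6). On every member, the sampler is valid and reads $J$ with probability $o(1)$.

Draw the block from $\mu=\gamma^k(\cdot\mid A)$, and then draw $W$. The law $\gamma^k(\cdot\mid\text{box})$ is a product measure. Superadditivity of relative entropy therefore bounds the mutual informations:
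$$\sum_{j\in J}I(W;x_j)\le\mathrm{KL}\{\mu\,\|\,\gamma^k(\cdot\mid\text{box})\}+S\log2=o(k).$$
The marginals of $\mu$ also satisfy $\sum_j\mathrm{KL}(\mu_j\|\gamma)\le bk$. Fix $j$ with $I(W;x_j)=o(1)$ and $\mathrm{KL}(\mu_j\|\gamma)\le3b$.

Let $\pi^*$ be the posterior law of $z$ for one fixed member of $A$, conditioned on $\mathcal K$. There is a map $T$ from $\mu_j$ to $\pi^*$ with mean-square displacement at most $\{2+o(1)\}\delta^4d$. Write $P(w)=\mathbb P(W=w)$ and
$$q(w,\Gamma)=\mathbb P\{W=w,\ T(x_j)\in\Gamma,\ \|T(x_j)-x_j\|\le\delta\sqrt d/2\}.$$
The inequalities of Pinsker and Markov give
$$\sum_{w,\Gamma}\{P(w)\pi^*(\Gamma)-q(w,\Gamma)\}_+\le9\delta^2.$$
Let $\mathcal P_w$ be the union of the cells with $q(w,\Gamma)<P(w)\pi^*(\Gamma)/2$. Then $\mathbb E\,\pi^*(\mathcal P_W)\le18\delta^2$. So $\pi^*(\mathcal P_W)\le1/100$ with probability at least $0.95$.

We show that nearly all the draws fall in $\mathcal P_W$. Let $\nu_w$ be the sub-probability law of a uniformly chosen draw, given $W=w$, on the event that $J$ is unread. It is the same for every member of $A$.

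Suppose that $T(x_j)\in\Gamma$ and $\|T(x_j)-x_j\|\le\delta\sqrt d/2$. Exactness, (2) and (6) give
$$\sum_w\mathbb P(W=w\mid D)\,\nu_w(\Gamma)\le\pi(\Gamma)\le2e^{-f(u_1)}\pi_0(\Gamma).$$
Integrating over these data sets,
$$\sum_wq(w,\Gamma)\,\nu_w(\Gamma)\le2e^{-f(u_1)}\pi_0(\Gamma)\,\pi^*(\Gamma).$$
Divide by $\pi^*(\Gamma)$ and sum over the cells, to obtain
$$\sum_wP(w)\,\nu_w(\mathcal K\setminus\mathcal P_w)\le4e^{-f(u_1)}=o(1).$$
Thus a uniformly chosen draw lies in $\mathcal P_W$ with probability $1-o(1)$.

Consider the event that some $\mathcal P_w$ with $\pi^*(\mathcal P_w)\le1/100$ contains at least half of the draws. For some member of $A$, it has probability at least $0.9$.

By (6), each such set has posterior mass at most $1/64$. For independent posterior draws, the same event therefore has probability at most $2^S\,2^{S+d}\,8^{-(S+d)}\to0$. This contradicts validity. $\square$

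### A.6 Proof of Theorem 4

Set $\delta=1/200$, $\zeta=e^{-\delta^4d}$ and $k=\lceil(S+d^2)/(\delta^4d)\rceil$. For small $c$, we have $k\le n/12$.

Suppose that the event in the theorem has probability bounded away from zero along a subsequence. We may also require that $D$ is regular and has at least $n/3$ controls.

Apply Lemma 2 with $\eta=10^{-3}$. Let $E$ be the event that:

- $\kappa\ge1$, and $z_\kappa,z_t\in\mathcal K$;
- $\sum_if(x_i^\top\theta_t)\le n^2$;
- at most $N_0=2\cdot10^4\,\mathsf{Cost}$ reads occur.

By Lemmas 1 and 2 and Markov's inequality, $\mathbb P(E)\ge1/2$.

A uniform set $J$ of $k$ controls avoids any given $N_0$ indices with probability at least $(1-4N_0/n)^k$. For small $c$, this is at least $e^{-8kN_0/n}\ge\zeta$. So for a fraction at least $\zeta/4$ of the sets $J$, the event $E_J=E\cap\{J\text{ unread}\}$ has probability at least $\zeta/4$.

As in Step 1 of A.3, fix $y$, $J$, the other covariates, the summary, $\widehat\theta$ and the tags. We obtain a set $A$ of such blocks with
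$$-\log\gamma^k(A)\le\delta^4d+O(1)+S+3d\log d+kS_0\le bk,\qquad b=2\delta^4d.$$

Fix one member of $A$. Keep the cells with $\mathbb P(E_J\mid z_t\in\Gamma)\ge\zeta/8$. The event that $E_J$ occurs and $z_t$ lies in a kept cell has probability at least $\zeta/8$. Let $Q$ be the law conditioned on it.

By Lemma 1(a), $Z=z_t$ has relative entropy at most $b'=3\delta^4d$ under $Q$. Put $U(x)=\{x^\top z_\kappa>0.89d\}$. For $x$ satisfying (1), the same lemma gives
$$Q\{U(x)\}\le\frac8\zeta\cdot2n\,e^{\delta^4d}\exp\Big\{-\frac{0.89^2d}{2(1+\delta)^2}\Big\}\le e^{-d/3}.$$

Lemma 4 therefore applies with $\rho=1/2$. It gives $D'$, an index $j$, and a kept cell $\Gamma$ within $\delta\sqrt d$ of $x'_j$. Given $z_t\in\Gamma$, with probability at least $\zeta/16$, the event $E_J$ occurs and no $U(x_l')$ with $l\ne j$ occurs. On this event, (2) gives
$$F'(\theta_t)\ge e^{u_1},\qquad F'(\theta_\kappa)\le ke^{u_0},\qquad F(\theta_t)\le n^2.$$
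Lemma 3 now yields
$$1\ge\frac\zeta{16}\exp\big\{e^{0.98\Lambda}-ne^{0.9\Lambda}-n^2\big\}.$$
Under Assumption 2, $\Lambda/\log n\to\infty$, so the right side tends to infinity. This is a contradiction. $\square$
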